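# A short convergence proof for a hybrid steepest-descent algorithm with multivalued demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of strong convergence, in Hilbert space, for a hybrid steepest-descent algorithm. The algorithm minimizes a function with Lipschitz, strongly monotone gradient over the common fixed points of finitely many multivalued demicontractive mappings that satisfy the endpoint and demiclosedness conditions. We treat the fixed point residual as a penalty, which gives a recursion that telescopes. Besides the usual control conditions, we assume that the step sizes $\alpha_k$ and relaxation parameters $\beta_k$ satisfy $\alpha_k/\beta_k\to0$. This is weaker than the bound $\inf\beta_k>0$ used tacitly in the original proof, and an example shows that it cannot be omitted.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $\Pi\subset\mathcal H$ be a closed convex set described as a set of fixed points, and let $\Phi:\mathcal H\to\mathbb R$ be convex with Gâteaux derivative $F$. The problem

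$$\text{find } u\in\Pi \text{ with } \Phi(u)=\inf\Phi(\Pi) \tag{1.1}$$

has the same solutions as its first-order optimality condition,

$$\text{find } u\in\Pi \text{ with } \langle Fu,p-u\rangle\ge0\quad\text{for all }p\in\Pi. \tag{1.2}$$

The hybrid steepest-descent algorithm (HSDA) solves (1.2) by alternating a small gradient step with a fixed point step. Yamada [16] treated nonexpansive mappings, Yamada and Ogura [17] certain quasi-nonexpansive mappings, and Maingé [13] demicontractive mappings. Our subject is Theorem 3.1 of [2], which extends Maingé's result to finite families of multivalued mappings.

The difficulty is that the distance from the iterates to the solution need not decrease. Following Maingé, the proof in [2] first bounds the iterates. It then distinguishes whether or not an energy sequence is eventually monotone, and in the second case follows the indices at which the energy rises.

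The shortest earlier route known to us also starts with boundedness, and then applies a lemma on real sequences due to Saejung and Yotkaew [14] or He and Yang [11]. The case distinction is thereby moved into the proof of that lemma. For related results on sequences of mappings, see [1, 7, 10]. A recent treatment of Halpern's iteration in $\mathbb R^n$ likewise uses a lemma on oscillating sequences [4, Lemma 3.1].

Can this analysis of the trajectory be avoided? We show that it can. Weak compactness is used once, to prove an inequality between two fixed functions (Lemma 3.1). Substituting that inequality into the one-step estimate gives a recursion that telescopes. We need no preliminary boundedness proof, asymptotic regularity, subsequence of iterates, case distinction or lemma on real sequences.

The ingredients have precedents. Lemma 2.1 and estimate (2.4) are standard. Lemma 3.1 is the classical exterior penalty argument; see [3] for splitting methods coupled with penalties. It is also a global form of the principle that approximate fixed points in a bounded set approximately satisfy the variational inequality. That principle appears in work of Kohlenbach [12] and of Ferreira, Leuştean and Pinto [9]. The final telescoping is the computation behind Xu's lemma [15]. Our contribution is to combine these so that the residual absorbs the error term at every sufficiently late step.

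**A correction to the statement.** The conditions listed in [2] allow $\beta_k\to0$ at any speed. Read in that way, its Theorem 3.1 is false (Example 4.1). The proof in [2] tacitly takes $\inf\beta_k>0$: its Lemma 3.5 divides a null sequence by $\beta_k$ and treats the quotient as null. We prove the theorem under the weaker condition $\alpha_k/\beta_k\to0$ and add no other hypothesis. Ratio conditions of this kind also occur for vanishing resolvent parameters [8].

Section 2 gives the setting and the one-step estimate, Section 3 the convergence theorem, and Section 4 the example.

## 2. Preliminaries

Let $D\subset\mathcal H$ be nonempty, closed and convex. Write $CB(D)$ for its nonempty closed bounded subsets, $d(z,A)$ for the distance from a point to a set, and $d_H$ for the Hausdorff metric. For $S:D\to CB(D)$, put $\operatorname{Fix}(S)=\{p\in D:p\in Sp\}$. We use three properties.

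- $S$ is *$\eta$-demicontractive*, where $\eta\in[0,1)$, if $\operatorname{Fix}(S)\ne\emptyset$ and
$$d_H(Sz,Sp)^2\le\|z-p\|^2+\eta\,d(z,Sz)^2\qquad(z\in D,\ p\in\operatorname{Fix}(S)).$$
- $S$ satisfies the *endpoint condition* if $Sp=\{p\}$ for every $p\in\operatorname{Fix}(S)$.
- $\mathrm{Id}-S$ is *demiclosed at $0$* if $y_n\rightharpoonup p$ in $D$, $w_n\in Sy_n$ and $\|y_n-w_n\|\to0$ together imply $p\in\operatorname{Fix}(S)$.

From now on, $S_1,\dots,S_N:D\to CB(D)$ have all three properties, with constants $\eta_1,\dots,\eta_N$, and $\Pi:=\bigcap_i\operatorname{Fix}(S_i)\neq\emptyset$. Put $\eta:=\max_i\eta_i$ and fix weights $h_i>0$ with sum $1$. Starting from $x_0\in\mathcal H$, the HSDA of [2] is

$$
\begin{cases}
z_k=x_k-\alpha_kFx_k,\\[2pt]
x_{k+1}=(1-\beta_k)z_k+\beta_k\sum_{i=1}^Nh_iw_k^{(i)},\qquad w_k^{(i)}\in S_iz_k,
\end{cases}\tag{2.1}
$$

where $\alpha_k\in[0,1)$ and the selections $w_k^{(i)}$ are arbitrary. As in [2], the formula presupposes $z_k\in D$, which is automatic when $D=\mathcal H$.

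Conditions (C1)–(C5) below are those of [2], and (C6) is the correction discussed above.

- **(C1)** $0<\beta_k\le(1-\eta)/2$.
- **(C2)** $\alpha_k\to0$.
- **(C3)** $\sum_k\alpha_k=\infty$.
- **(C4)** $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in\mathcal H$.
- **(C5)** $\langle Fx-Fy,x-y\rangle\ge\Psi\|x-y\|^2$ for all $x,y\in\mathcal H$, where $\Psi>0$.
- **(C6)** $\alpha_k/\beta_k\to0$.

If $\inf\beta_k>0$, then (C6) follows from (C2).

The first lemma is standard; compare [5, Proposition 2.6] and [6]. We include its proof for completeness.

**Lemma 2.1.** *For every $p\in\Pi$,*

$$2\langle z-w,z-p\rangle\ge(1-\eta)\|z-w\|^2\qquad(z\in D,\ w\in S_iz,\ 1\le i\le N). \tag{2.2}$$

*The set $\Pi$ is closed and convex. Under (C4) and (C5), problem (1.2), and hence (1.1), has exactly one solution.*

*Proof.* Since $S_ip=\{p\}$,
$$\|w-p\|^2\le d_H(S_iz,S_ip)^2\le\|z-p\|^2+\eta\|z-w\|^2.$$
Expanding the left side with $w-p=(z-p)-(z-w)$ gives (2.2). Conversely, if $p\in D$ satisfies (2.2), the choice $z=p$ shows that $p\in\Pi$. Each inequality in (2.2) is affine and continuous in $p$, so $\Pi$ is closed and convex.

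The solutions of (1.2) are the fixed points of $P_\Pi(\mathrm{Id}-tF)$, where $P_\Pi$ is the metric projection and $t>0$ is arbitrary. We may assume $L\ge\Psi$. For $t=\Psi/L^2$, conditions (C4) and (C5) give this mapping the Lipschitz constant $(1-\Psi^2/L^2)^{1/2}<1$. Banach's fixed point theorem completes the proof. ∎

Let $u$ be this solution and put $c:=\Psi/2$. For $z\in D$, define a quadratic function and a residual:

$$q(z):=c\|z-u\|^2+2\langle Fu,z-u\rangle,\qquad r(z):=\frac{1-\eta}{2}\sum_{i=1}^Nh_i\,d(z,S_iz)^2.$$

**Lemma 2.2.** *Assume (C1), (C4) and (C5). Whenever $\alpha_kL^2\le\Psi$, the iterates (2.1) satisfy*

$$(1+c\alpha_k)\|x_{k+1}-u\|^2+\alpha_kq(z_k)+\beta_kr(z_k)\le\|x_k-u\|^2. \tag{2.3}$$

*Proof.* Using in turn the convexity of $\|\cdot\|^2$, (2.2) and (C1), we get

$$
\begin{aligned}
\|x_{k+1}-u\|^2&\le\sum_ih_i\big\|z_k-u-\beta_k(z_k-w_k^{(i)})\big\|^2\\
&\le\|z_k-u\|^2-\beta_k(1-\eta-\beta_k)\sum_ih_i\|z_k-w_k^{(i)}\|^2\\
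&\le\|z_k-u\|^2-\beta_kr(z_k).
\end{aligned}\tag{2.4}
$$

Since $x_k-z_k=\alpha_kFx_k$, we also have

$$
\begin{aligned}
\|x_k-u\|^2-\|z_k-u\|^2
&=\|x_k-z_k\|^2+2\alpha_k\langle Fx_k,z_k-u\rangle\\
&\ge\|x_k-z_k\|^2-2\alpha_kL\|x_k-z_k\|\,\|z_k-u\|+2\alpha_k\langle Fz_k,z_k-u\rangle\\
&\ge\alpha_k(2\Psi-\alpha_kL^2)\|z_k-u\|^2+2\alpha_k\langle Fu,z_k-u\rangle\\
&\ge c\alpha_k\|z_k-u\|^2+\alpha_kq(z_k).
\end{aligned}
$$

The first inequality uses (C4). The second uses $a^2-2ab\ge-b^2$ and (C5). The third uses $2\Psi-\alpha_kL^2\ge2c$. Thus
$$(1+c\alpha_k)\|z_k-u\|^2+\alpha_kq(z_k)\le\|x_k-u\|^2,$$
and (2.3) follows from (2.4) and $r\ge0$. ∎

## 3. Main results

The only term in (2.3) that can be negative is $\alpha_kq(z_k)$. By (1.2), $q\ge0$ on $\Pi$. The next lemma, which does not involve the algorithm, shows that adding a large multiple of $r$ makes $q$ almost nonnegative on all of $D$.

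**Lemma 3.1.** *Assume (C4) and (C5). For every $\varepsilon>0$ there is $M>0$ such that*

$$q(z)+Mr(z)\ge-c\varepsilon\qquad\text{for all }z\in D.$$

*Proof.* Otherwise, for each $n\ge1$ there is $y_n\in D$ with $q(y_n)+n\,r(y_n)<-c\varepsilon$. Completing the square gives

$$c\,\|y_n-u+c^{-1}Fu\|^2+n\,r(y_n)<c^{-1}\|Fu\|^2.$$

Hence $(y_n)$ is bounded and $r(y_n)\to0$. In particular, for each $i$ we can choose $v_n^{(i)}\in S_iy_n$ with $\|y_n-v_n^{(i)}\|\to0$. Along a subsequence $y_n\rightharpoonup p\in D$, and demiclosedness gives $p\in\Pi$. Along that subsequence, by (1.2),

$$-c\varepsilon>q(y_n)\ge2\langle Fu,y_n-u\rangle\longrightarrow2\langle Fu,p-u\rangle\ge0,$$

a contradiction. ∎

**Theorem 3.2.** *Let $D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\Phi:\mathcal H\to\mathbb R$ be convex with Gâteaux derivative $F$. For $1\le i\le N$, let $S_i:D\to CB(D)$ be $\eta_i$-demicontractive and satisfy the endpoint condition, with $\mathrm{Id}-S_i$ demiclosed at $0$. Suppose that $\Pi=\bigcap_i\operatorname{Fix}(S_i)\ne\emptyset$.*

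*Assume (C1)–(C5), and assume (C6), which is automatic if $\inf\beta_k>0$. Then every sequence $(x_k)$ generated by (2.1) converges strongly to the unique solution $u$ of (1.1) and (1.2).*

*Proof.* Fix $\varepsilon>0$ and take $M$ from Lemma 3.1. By (C2) and (C6), there is $K$ such that $\alpha_kL^2\le\Psi$ and $\beta_k\ge M\alpha_k$ for all $k\ge K$. For these $k$ we have $\alpha_kq(z_k)+\beta_kr(z_k)\ge-c\varepsilon\alpha_k$, so (2.3) gives

$$(1+c\alpha_k)\big(\|x_{k+1}-u\|^2-\varepsilon\big)\le\|x_k-u\|^2-\varepsilon.$$

Therefore, for $n>K$,

$$\|x_n-u\|^2-\varepsilon\le\frac{\|x_K-u\|^2-\varepsilon}{\prod_{k=K}^{n-1}(1+c\alpha_k)}\le\frac{\|x_K-u\|^2}{1+c\sum_{k=K}^{n-1}\alpha_k}.$$

The right side tends to $0$ by (C3). Since $\varepsilon$ was arbitrary, $x_n\to u$. ∎

**Remark 3.3.** The proof never uses the values of $\Phi$. It therefore applies to (1.2) for any operator $F$ satisfying (C4) and (C5), whether or not $F$ is a gradient. It also does not need $(\alpha_k)$ to be nonincreasing, which is assumed in the course of proving [2, Lemma 2.2].

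## 4. An example on the control conditions

We now show that (C1)–(C5) alone do not imply convergence to the solution.

**Example 4.1.** Let $\mathcal H=D=\mathbb R$, let $\Phi(x)=\frac12(x-1)^2$, and let $S_ix=\{0\}$ for all $i$ and $x$. These mappings have the three properties of Section 2 for any constants $\eta_i\in[0,1)$. Conditions (C4) and (C5) hold with $L=\Psi=1$. Here $\Pi=\{0\}$, so $u=0$, and (2.1) becomes

$$x_{k+1}=(1-\beta_k)\big((1-\alpha_k)x_k+\alpha_k\big).$$

Take $x_0=\frac13$, $\eta_i=\frac12$ and $\alpha_k=\beta_k=\frac1{k+4}$. Then (C1)–(C3) hold, but induction gives

$$x_k=\frac{k+2}{2(k+3)}\longrightarrow\frac12\ne u.$$

More generally, keep $x_0=\frac13$ and take any parameters that satisfy (C1) and $\alpha_k\ge\theta\beta_k$ for all $k\ge K$, where $\theta>0$. All iterates are positive, so $m:=\min\{x_K,\frac12,\frac\theta4\}>0$. If $k\ge K$ and $x_k\ge m$, then, since $\beta_k\le\frac12$,

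$$x_{k+1}\ge(1-\beta_k)\big(m+\alpha_k(1-m)\big)\ge m-\beta_km+\frac{\alpha_k}{4}\ge m.$$

Hence $x_k\not\to u$. So, among parameters satisfying (C1)–(C3) for which $\alpha_k/\beta_k$ has a limit in $[0,\infty]$, condition (C6) is necessary and sufficient for convergence to the solution of every problem covered by Theorem 3.2. We do not claim necessity when the ratio has no limit.

**Conclusion.** Under (C1)–(C6), strong convergence of the multivalued HSDA follows from a one-step estimate and a penalty inequality. This recovers the theorem of [2] with its tacit lower bound on $\beta_k$. It also covers relaxation parameters that tend to zero, provided that $\alpha_k/\beta_k\to0$.
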